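# When Does Fisher Information Control Composite Likelihood? A Threshold at Two Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC bound for maximum likelihood depends on $C_{min}$, the smallest eigenvalue of the Fisher information. The bound for pseudolikelihood depends on the Hessian of its own loss, with smallest eigenvalue $C_{PL}$. We determine when the first eigenvalue controls the second. We study finite-range models on $\mathbb Z^d$ with bounded alphabets and boundedly many bounded features per variable, and we place no bound on the parameters.

In two dimensions, $C_{PL}\ge\exp(-\exp(O(1/C_{min})))$ at every model size, and Ising models show that this double exponential is optimal. In one dimension, the worst case is exponential in a power of $1/C_{min}$. In three dimensions no size-free bound exists: we construct bounded-degree Ising models with $C_{min}$ bounded below by a constant and $C_{PL}$ exponentially small in the side length. Our two- and three-dimensional examples also apply to composite likelihoods whose components have up to a small constant fraction of the model's treewidth.

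## 1 Introduction

Maximum likelihood estimation (MLE) for Markov and Conditional Random Fields (MRFs and CRFs) needs inference in the whole model. Maximum pseudolikelihood estimation (MPLE) [3] and maximum composite likelihood estimation (MCLE) [13] need inference only in chosen components.

Bradley and Guestrin [5] gave sample complexity bounds for all three estimators. The bounds differ mainly in an eigenvalue of the loss Hessian. Those authors compared the eigenvalues numerically on chains, stars and grids, and recommended components of low treewidth to narrow the gap. They also remarked that a positive eigenvalue bound excludes deterministic interactions.

A quantitative form of that remark would strengthen their results considerably. If a well-conditioned Fisher information forced the interactions in a local model to be moderate, then the assumption in the MLE bound would already give a guarantee for MPLE.

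We show that this depends on the dimension of the lattice. The table gives the worst case over local models (Sec. 3) with $C_{min}\ge\gamma$, for a sufficiently large fixed interaction range and small $\gamma$.

| Dimension | Largest possible $\log(1/C_{PL})$ |
|---|---|
| $1$ | between $\Omega(\gamma^{-1})$ and $O(\gamma^{-3/2})$ |
| $2$ | $\exp(\Theta(1/\gamma))$ |
| $\ge3$ | unbounded |

The same table holds for the largest parameter. The upper bounds cover CRFs, and the lower bounds use Ising models with the usual node and edge features. We also prove a finite-sample lower bound for the estimators themselves, for any fixed regularization strength.

## 2 Related Work

Polynomial-time guarantees for MRFs typically assume a bound on the interactions or on the conditional probabilities [1, 9, 17, 18]. Some such assumption is needed for structure recovery [16]. The lower bounds of [16] apply to every estimator, so they do not separate MCLE from MLE. We assume only the condition under which MLE is guaranteed to succeed.

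Liang and Jordan [12] compared these estimators asymptotically. The closest later work uses functional inequalities. Koehler, Heckett and Risteski [10] related MPLE to approximate tensorization of entropy, and Li et al. [11] related block versions to block dynamics. The general lower bound in [10] concerns score matching, and it adds to the model a feature that indicates a sparse cut. Pabbaraju et al. [15] bounded the curvature of score matching through the Fisher information, for polynomial families with bounded parameters. Our upper bound needs neither mixing nor bounded parameters. Our lower bound adds no feature and controls the Fisher information in every direction.

Several ideas in the proofs come from other areas:

- Comparing bulk fluctuations with boundary energy follows Aizenman and Wehr [2], and the use of a divergent Green's function follows Mermin and Wagner [14].
- The nearest analogue of our threshold is due to Dereudre et al. [6]. They showed that bounded stationary perturbations of a lattice preserve hyperuniformity in dimensions one and two, but need not in higher dimensions.
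- Our Ising gadgets use hypermetric inequalities and the addition of inequalities along a cancelled pair, both familiar from cut polytopes [7]. They also use the private-message protocol of Feige, Kilian and Naor [8]. No cryptographic assumption is involved.

## 3 Learning Local CRFs

A log-linear CRF has the form $P_\theta(Y|X)\propto\exp(\theta^T\phi(Y,X))$, with $\theta\in\mathbb R^r$. The distribution of $X$ is arbitrary. We call the model *local in dimension $d$* if:

- the outputs $Y_x$ are indexed by a finite subset of $\mathbb Z^d$, and each takes at most $q$ values;
- each feature satisfies $|\phi_t|\le1$, and its *scope* (the outputs it depends on) has $L_\infty$ diameter at most $L$;
- each output lies in at most $m$ scopes.

Throughout, $c$ and $C$ are positive constants that depend only on $d,q,L,m$ and may change between lines. The *Ising family* on a graph has spins $Y_x\in\{\pm1\}$, no inputs, a feature $Y_x$ for every node, and a feature $Y_xY_{x'}$ for every edge.

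For a collection $\mathcal A$ of components, the composite loss is
$$\ell_{CL}(\theta)=\mathbf E\Big[-\sum_{A\in\mathcal A}\log P_\theta(Y_A|Y_{\setminus A},X)\Big].$$
A single component containing all outputs gives the log loss $\ell_L$. Singletons give the pseudolikelihood loss $\ell_{PL}$. At the target $\theta^*$,
$$u^T\nabla^2\ell_{CL}(\theta^*)u=\sum_{A\in\mathcal A}\mathbf E\,\mathbf{Var}\big(u^T\phi\mid Y_{\setminus A},X\big).\tag{1}$$

We write $C_{min}=\Lambda_{min}(\nabla^2\ell_L(\theta^*))$ and $C_{PL}=\Lambda_{min}(\nabla^2\ell_{PL}(\theta^*))$. The quantity $\rho_{min}$ of [5] is at most $\Lambda_{min}(\nabla^2\ell_{CL}(\theta^*))$, so our examples make it small as well.

As in [5], an estimator minimizes the empirical loss on $n$ i.i.d. samples plus a penalty:
$$\hat\ell(\theta)+\lambda\|\theta\|_p,\qquad\lambda\ge0,\ p\in\{1,2\}.\tag{2}$$

We use the following variant of the bounds in [5].

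**Lemma 3.1. *(Samples from an eigenvalue)*** *Let $\ell$ be $\ell_L$ or $\ell_{PL}$ for a local model, with $\Lambda_{min}(\nabla^2\ell(\theta^*))\ge\gamma>0$. For $\epsilon\le1$, the unregularized estimator has $L_1$ error at most $\epsilon$ with probability at least $1-\delta$ once $n\ge C\gamma^{-2}(r/\epsilon)^2\log(2r/\delta)$.*

## 4 Sample Complexity Bounds

This section states the main results. All proofs are in the appendix.

### 4.1 Upper Bounds: One and Two Dimensions

**Theorem 4.1. *(Fisher information controls MPLE)*** *Consider a local CRF in dimension $d\le2$ with $C_{min}\ge\gamma>0$. Then*
$$\|\theta^*\|_\infty\le B\quad\text{and}\quad C_{PL}\ge e^{-B},\qquad B=\begin{cases}C\gamma^{-3/2}&d=1,\\ \exp(C/\gamma)&d=2.\end{cases}$$

The number of variables does not appear. Lemma 3.1 turns the theorem into a guarantee for MPLE under the assumption used for MLE.

**Corollary 4.2. *(MPLE sample complexity)*** *In the setting of Theorem 4.1, unregularized MPLE reaches $L_1$ error $\epsilon\le1$ with probability at least $1-\delta$ once $n\ge Ce^{2B}(r/\epsilon)^2\log(2r/\delta)$.*

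### 4.2 Lower Bounds: Ising Models

Let $\gamma_R$ equal $1/R$, $1/\log R$ and $1$ for $d=1,2,3$, respectively.

**Theorem 4.3. *(MCLE lower bound)*** *For $d\in\{1,2,3\}$ there are constants $L,c,c_0>0$ with the following property. For every sufficiently large power of two $R$, there are a graph on $\Theta(R^d)$ points of $\mathbb Z^d$ with edges of length at most $L$, and two targets $\theta^{(1)},\theta^{(2)}$ in its Ising family, satisfying (a)–(c).*

*Call a component restricted if it has fewer than $R^d$ nodes, or if $d\ge2$ and it induces a subgraph of treewidth at most $c_0R^{d-1}$. Let $\mathcal A$ be any collection of restricted components.*

*(a) At both targets, $C_{min}\ge c\gamma_R$.*

*(b) At both targets, $\|\theta^*\|_\infty\ge cR$ and $\Lambda_{min}(\nabla^2\ell_{CL}(\theta^*))\le|\mathcal A|\,3^{-R}$.*

*(c) Suppose that $\mathcal A$ covers all nodes, $|\mathcal A|\le2^R$ and $n\le2^R$. Fix any $\lambda\ge0$ and $p\in\{1,2\}$. For at least one of the two targets, with probability at least $0.9$, Eq. (2) has no minimizer within $L_1$ distance $1$ of that target.*

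By (a) and Lemma 3.1, MLE learns both targets from $\mathrm{poly}(R)$ samples. The whole graph has treewidth $O(R^{d-1})$. For $d\ge2$, MCLE can therefore escape the theorem only by using a component whose treewidth has the same order as the full model's.

Singleton components give $C_{PL}\le2^{-R}$. For $d\le2$, take the largest $R$ with $c\gamma_R\ge\gamma$. For $d\ge3$, let $R\to\infty$ in the three-dimensional example. Together with Theorem 4.1, this gives the table in Sec. 1.

**Corollary 4.4. *(Dimension threshold)*** *Fix $q\ge2$ and sufficiently large $L,m$. For small $\gamma$, the supremum of $\log(1/C_{PL})$ over local models with $C_{min}\ge\gamma$ lies between $c\gamma^{-1}$ and $C\gamma^{-3/2}$ if $d=1$, is $\exp(\Theta(1/\gamma))$ if $d=2$, and is infinite if $d\ge3$. The same holds for $\|\theta^*\|_\infty$.*

## 5 Constructing the Examples

A strongly enforced constraint normally destroys Fisher information, because its penalty is a nearly constant combination of features. We avoid this by tying each local penalty to a fluctuating *charge*. The charges cancel except for a total set by a global *phase* $b$, and entropy keeps two phases equally likely. Restricted components cannot change the phase, so they learn almost nothing about the overall coupling strength.

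Let $R=2^J$ and $N=R^d$. The *sites* are the points of $\{0,\dots,R-1\}^d$. Let $W$ be either of
$$W_i=\tfrac i2R\log2,\qquad i=1,2.$$

### 5.1 Local Rules with Fluctuating Charges

Each site $x$ holds a symbol $\sigma_x$ from a fixed finite alphabet, which determines an integer charge $\xi_x$. Each site also has a *rule* on its own symbol and those of its nearest neighbors. Rules may depend on $x$ and $R$, and a condition on two adjacent sites belongs to both rules. A site is *bad* if its rule fails. A configuration is *valid* if no site is bad.

We will need to *mark* exactly one position in a segment. To do so, give each position a pair of bits in $\{00,01,11\}$. Require the second bit to equal the next position's first bit, and require the segment to begin with $0$ and end with $1$. The mark is the position holding $01$.

Symbols have two layers, whose charges are added.

**Phase layer.** Each site holds a phase $b\in\{0,1,2\}$, which must agree between neighbors. It holds a label in $\{1,\dots,8\}$, which must be at most $g_b$, where $(g_0,g_1,g_2)=(8,4,1)$. Each line parallel to the first axis has one mark. The charge is $b$ at marked sites and $0$ elsewhere.

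**Scale layer (only for $d\ge2$).** For each axis $a$, a site holds $t^a\in\{0,1\}$, $\beta^a\in\{\pm1\}$, $\alpha^{a,-},\alpha^{a,+}\in\{-1,0,1\}$, and marking bits. These must agree between neighbors with the same coordinate $x_a$. In a valid configuration they are therefore functions of $x_a$. The remaining rules are as follows.

1. Let $v(k)$ be the 2-adic valuation of $k$, with $v(0)=J$. Require $t^a=1$ if $x_a=0$, and $t^a\ge t^{a'}$ if $v(x_a)\ge v(x_{a'})$. Then $t^a=\mathbf 1[v(x_a)\ge j]$ for a unique *scale* $j\in\{0,\dots,J\}$. The positions with $t^a=1$ start $n_j=R/2^j$ intervals of length $2^j$.
2. On each interval, $\beta^a$ is constant and one position is marked.
3. The value $\alpha^{a,+}$ equals $\alpha^{a,-}$ at the next position, and $\alpha^{a,-}=\alpha^{a,+}$ at unmarked positions. The value is $0$ at the two outer ends of the axis and $\pm1$ at each wall between intervals.
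4. At scale $j$, rules 1–3 have $2^{k_j}$ solutions, where $k_j=d((j+2)n_j-1)$. For $0\le i<J$, put
$$D_i=k_i-k_{i+1}+2-d=\tfrac d2(i+1)n_i+2-d.$$
Then $0<D_i\le R^{d-1}$ and $\sum_iD_i\le2dR$. Designate $D_i$ sites with $x_1=2^i$. Every site has a spare bit, which must be $0$ unless the site is designated and $t^1=0$.

Rule 4 makes the number of solutions at scale $j$ proportional to $2^{(2-d)j}$. The charge of this layer is
$$\sum_a(\alpha^{a,+}-\alpha^{a,-})\prod_{a'\ne a}\beta^{a'}.$$
In total, $|\xi_x|\le8$.

Give each configuration the weight $\exp(2W\sum_x\xi_x)$. Let $Z_k$ be the total weight of configurations with at most $k$ bad sites. Let $\mu$ be the distribution on valid configurations proportional to the weight.

**Lemma 5.1. *(Charges)*** *With constants depending only on $d$:*

*(a) Valid configurations have $\sum_x\xi_x=bR^{d-1}$. Those with at most $k$ bad sites have $\sum_x\xi_x\le2R^{d-1}+Ck$.*

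*(b) $Z_k\le e^{CRk}Z_0$.*

*(c) $\mathbf{Cov}_\mu(\xi)\succeq c\gamma_RI$.*

### 5.2 Encoding the Rules in an Ising Model

A direct encoding would introduce features whose fluctuations could cancel those of the charges. We use an encoding in which the conditional mean of each feature given $\sigma$ is affine in a single charge. Bits are identified with signs, so that XOR is multiplication.

**Charge bits.** Give site $x$ a permutation $\pi_x$ of $\{1,\dots,20\}$ and signs $\chi_{x,1},\dots,\chi_{x,20}$. Encode $(\sigma_x,\pi_x)$ injectively in binary, with $b$ in two dedicated bits. Illegal strings decode to a fixed symbol.

Let $P_x$ be the predicate stating that the strings at $x$ and its neighbors are legal, that the rule at $x$ holds, and that $\chi_{x,i}=+1$ exactly when $\pi_x(i)\le10+\xi_x$. It implies $\sum_i\chi_{x,i}=2\xi_x$.

**Hiding the symbols.** Write each of these bits as the XOR of two shares. In particular, $\chi_{x,i}=\chi'_{x,i}\chi''_{x,i}$. Let $s',s''\in\{0,1\}^\ell$ be the two shares of the input to $P_x$. Following [8], give $x$ a shift $w\in\{0,1\}^\ell$, a table of bits $(\omega_z)_{z\in\{0,1\}^\ell}$, and messages $m',m''$. Impose three constraints:

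- (I) $m'(z)=P_x(s'\oplus z\oplus w)\oplus\omega_z$ for all $z$.
- (II) $m''=(s''\oplus w,\ \omega_{s''\oplus w})$.
- (III) If $m''=(z,e)$, then $m'(z)\oplus e=1$.

Together they imply $P_x(s'\oplus s'')=1$. A site is *faulty* if one of its three constraints fails.

Store $\chi'_{x,i}$ and $\chi''_{x,i}$ as single spins, called a *charge pair*. Store every other share, shift, table and message bit as the product of five *share spins*. Each constraint now forbids certain patterns of at most $\kappa$ spins, where $\kappa$ depends only on $d$.

**Cells.** Fix a large odd integer $H\ge9$, depending only on $d$, and let $M=H\kappa$. Site $x$ has two kinds of *cells* $\nu$:

- a *logic cell* for each forbidden pattern, with $\Delta_\nu$ the Hamming distance to that pattern;
- a *charge cell* for each charge pair, with $\Delta_\nu=1$.

Arrange the cells of each site in a cycle, and put a new *glue pair* of spins $(e,e')$ between consecutive cells. Define the affine form
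$$T_\nu=2H\Delta_\nu-H-M+(\text{pair terms}).$$
A glue pair contributes $e+e'$ to one of its cells and $e-e'$ to the other. A charge pair contributes $\chi'+\chi''$ to its charge cell. The spins in $T_\nu$ are the *terminals* of $\nu$.

Give each cell $M$ private *slack spins* $z_1,\dots,z_M$ and the penalty
$$Q_\nu=\tfrac12\Big[\Big(T_\nu+\sum_iz_i\Big)^2-1\Big].$$
The inner sum is odd, so $Q_\nu=0$ or $Q_\nu\ge4$. The pair terms have magnitude at most $6$, so
$$\Delta_\nu\ge1\ \Rightarrow\ |T_\nu|\le M-3,\qquad\qquad\Delta_\nu=0\ \Rightarrow\ Q_\nu\ge\tfrac12\big[(H-6)^2-1\big].\tag{3}$$

**Equalizing multiplicities.** When $\Delta_\nu\ge1$, the number of slack assignments with $Q_\nu=0$ is positive but depends on the terminals. We cancel this dependence with fields on the terminals and private *soft spins* adjacent only to the cell's terminals. Their parameters are bounded independently of $R$. They are chosen (Lemma 7.3) so that the private assignments with $Q_\nu=0$ have total weight exactly $1$.

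**The model.** Define the energy
$$\mathcal E=\sum_\nu Q_\nu-\sum_{x,i}\chi'_{x,i}\chi''_{x,i}.$$
Join any two terminal or slack spins of a common cell, *except for glue pairs and charge pairs*, and add the soft edges. The omitted pairs have coefficient zero in $\mathcal E$. Thus $-\mathcal E=h^T\phi+\text{const}$ for a bounded integer vector $h$. The targets are
$$\theta^{(i)}=W_ih+(\text{soft parameters}).$$

Each site has boundedly many spins, and edges join sites at distance at most $2$. Placing each site's spins in a cube of constant side embeds the graph in $\mathbb Z^d$ with bounded edge length.

Call a spin configuration *tight* if every $Q_\nu$ vanishes. A tight configuration has no faulty site and has $\mathcal E=-2bR^{d-1}$. The next three lemmas hold at both targets when $H$, and then $R$, are large enough.

**Lemma 5.2. *(Concentration)*** *A configuration with $k$ faulty sites has $\mathcal E\ge\Gamma k-4R^{d-1}$, where $\Gamma\to\infty$ as $H\to\infty$. Moreover, $P(\text{some site is faulty})\le e^{-10W}$ and $P(\text{not tight})\le CNe^{-4W}$.*

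**Lemma 5.3. *(Fisher information)*** *$C_{min}\ge c\gamma_R$.*

**Lemma 5.4. *(Restricted components preserve the phase)*** *Let $c_0$ be small enough. Suppose that $y$ is tight, that $y'$ has no faulty site and $\mathcal E(y')\le0$, and that the two agree outside a restricted component. Then they have the same phase.*

## 6 Discussion

For local models, the assumption behind the MLE bound of [5] gives a size-free eigenvalue bound for MPLE exactly in dimensions one and two. In two dimensions the price is doubly exponential, and structured components of low treewidth cannot remove it.

The results have three limits. First, our Ising graphs have a large constant range and carefully tuned parameters, and we do not know whether nearest-neighbor Ising grids behave better. Second, the exponent in one dimension is located only between $1$ and $3/2$. Third, Theorem 4.3(c) concerns jointly optimized MCLE with the same $\lambda$ at both targets. It is not a hardness result for arbitrary algorithms.

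## References

[1] P. Abbeel, D. Koller, and A. Y. Ng. Learning factor graphs in polynomial time and sample complexity. *JMLR*, 7, 2006.

[2] M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.*, 130, 1990.

[3] J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 24, 1975.

[4] B. Bollobás and I. Leader. Edge-isoperimetric inequalities in the grid. *Combinatorica*, 11, 1991.

[5] J. K. Bradley and C. Guestrin. Sample complexity of composite likelihood. In *AISTATS*, 2012.

[6] D. Dereudre, D. Flimmel, M. Huesmann, and T. Leblé. (Non)-hyperuniformity of perturbed lattices. arXiv:2405.19881.

[7] M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[8] U. Feige, J. Kilian, and M. Naor. A minimal model for secure computation. In *STOC*, 1994.

[9] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. In *FOCS*, 2017.

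[10] F. Koehler, A. Heckett, and A. Risteski. Statistical efficiency of score matching: The view from isoperimetry. In *ICLR*, 2023.

[11] Y. Li et al. Promises and pitfalls of generative masked language modeling: Theoretical framework and practical guidelines. In *ICML*, 2024.

[12] P. Liang and M. Jordan. An asymptotic analysis of generative, discriminative, and pseudolikelihood estimators. In *ICML*, 2008.

[13] B. Lindsay. Composite likelihood methods. *Contemporary Mathematics*, 80, 1988.

[14] N. D. Mermin and H. Wagner. Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. *Phys. Rev. Lett.*, 17, 1966.

[15] C. Pabbaraju, D. Rohatgi, A. Sevekari, H. Lee, A. Moitra, and A. Risteski. Provable benefits of score matching. In *NeurIPS*, 2023.

[16] N. Santhanam and M. J. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inf. Theory*, 58, 2012.

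[17] M. Vuffray, S. Misra, A. Lokhov, and M. Chertkov. Interaction screening: Efficient and sample-optimal learning of Ising models. In *NeurIPS*, 2016.

[18] S. Wu, S. Sanghavi, and A. Dimakis. Sparse logistic regression learns all discrete pairwise graphical models. In *NeurIPS*, 2019.

## 7 Appendix

### 7.1 Samples from an Eigenvalue

**Proof of Lemma 3.1:** We follow the convexity argument of [5]. The entries of the empirical gradient and Hessian at $\theta^*$ are averages of bounded i.i.d. terms. By Hoeffding's inequality, with probability at least $1-\delta$ they are all within $t=C\sqrt{\log(2r/\delta)/n}$ of their means. The stated sample size makes $rt\le\gamma\epsilon/100$, so the empirical Hessian at $\theta^*$ is at least $\gamma I/2$.

If $\|\theta-\theta^*\|_1\le1$, every conditional probability changes by a factor of at most $e^2$. The Hessian at $\theta$ is therefore at least $e^{-2}\gamma I/2$. On the sphere $\|\theta-\theta^*\|_1=\epsilon$,
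$$\hat\ell(\theta)-\hat\ell(\theta^*)\ge-t\epsilon+\frac{\gamma\epsilon^2}{4e^2r}>0.$$
Convexity places all minimizers inside the sphere. ■

### 7.2 Upper Bounds

The first lemma bounds a coefficient vector through the amount by which local changes can raise the corresponding function.

**Lemma 7.1.** *Assume the setting of Theorem 4.1. Let $f=u^T\phi$, and suppose that $\eta_x(Y,X)\ge0$ satisfy*
$$f(y',X)-f(Y,X)\le\sum_{x:\,y'_x\ne Y_x}\eta_x(Y,X)\qquad\text{for all }y'.\tag{4}$$
*Put $R=\lceil C_1/\gamma\rceil$ if $d=1$ and $R=\lceil e^{C_1/\gamma}\rceil$ if $d=2$, for a large constant $C_1$. Then*
$$\|u\|_\infty^2\le CR^{d+2}\max_x\mathbf E\eta_x^2,\qquad\|u\|_2^2\le CR^2\sum_x\mathbf E\eta_x^2.$$

**Proof:** Since $\gamma\le1$, we may assume $R\ge L$. Assign each feature $t$ to a point $x(t)$ of its scope. Let $Y,Y'$ be independent draws given $X$, and put
$$w_x^2=\sum_{x(t)=x}u_t^2,\qquad\zeta_x=\sum_{x(t)=x}u_t\big(\phi_t(Y',X)-\phi_t(Y,X)\big).$$
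Let $\bar\eta_x=\max(\eta_x(Y,X),\eta_x(Y',X))$, and extend all three quantities by zero to $\mathbb Z^d$. Applying $C_{min}\ge\gamma$ to vectors of the form $(g_{x(t)}u_t)_t$ gives
$$\mathbf E\,\zeta\zeta^T\succeq2\gamma\,\mathrm{diag}(w_x^2).\tag{5}$$

For a set $A$, apply Eq. (4) to the configuration equal to $Y'$ on $A$ and to $Y$ elsewhere. The change in $f$ differs from $\sum_{x\in A}\zeta_x$ only through features whose scope is split by $A$. Exchanging $Y$ and $Y'$ as well, we obtain
$$\Big|\sum_{x\in A}\zeta_x\Big|\le\sum_{x\in A}\bar\eta_x+2\sum_{t\text{ split by }A}|u_t|.$$
Integrate this over the positive and negative level sets of a finitely supported function $g$. Simultaneously for all such $g$,
$$\langle g,\zeta\rangle\le\sum_x|g_x|\bar\eta_x+2\sum_t|u_t|\,\mathrm{osc}_t(g),\tag{6}$$
where $\mathrm{osc}_t(g)$ is the oscillation of $g$ on the scope of $t$.

Let $B(z,R)$ be the $L_\infty$ ball, and let $S(z,R)=\sum_{x\in B(z,R)}w_x^2$. Let $K$ be the nearest-neighbor Dirichlet Laplacian on $B(z,2R)$, so that $\langle g,Kg\rangle=\|\nabla g\|_2^2$ for $g$ supported there. For such $g$, locality gives $\sum_t\mathrm{osc}_t(g)^2\le C\|\nabla g\|_2^2$. Cauchy–Schwarz along lines gives $\|g\|_2\le CR\|\nabla g\|_2$.

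Restrict $\zeta$ to $B(z,2R)$ and take $g=K^{-1}\zeta$ in Eq. (6). Its left side is then $\|\nabla g\|_2^2$, so
$$\langle\zeta,K^{-1}\zeta\rangle\le CS(z,3R)+CR^2\sum_{x\in B(z,2R)}\bar\eta_x^2.\tag{7}$$

By Eq. (5), the left side has expectation at least $2\gamma\sum_xK^{-1}_{xx}w_x^2$. Also $K^{-1}_{xx}=\sup_gg_x^2/\|\nabla g\|_2^2$. For $x\in B(z,R)$, optimizing over functions of the $L_\infty$ distance to $x$ that vanish outside $B(x,R)$ gives
$$K^{-1}_{xx}\ge\sum_{k=0}^R\frac1{2d(2k+1)^{d-1}}.$$
This is at least $R/2$ for $d=1$ and at least $(\log R)/8$ for $d=2$. For large $C_1$, taking expectations in Eq. (7) yields
$$S(z,R)\le\tfrac1{18}S(z,3R)+CR^2\sum_{x\in B(z,2R)}\mathbf E\eta_x^2.$$

The ball $B(z,3R)$ is covered by at most nine fixed translates of $B(z,R)$. Maximizing over $z$ proves the first claim, and summing over $z$ proves the second. ■

**Lemma 7.2.** *For $u=\theta^*$, Eq. (4) holds with $\mathbf E\eta_x^2\le C$, however large $\theta^*$ is.*

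**Proof:** Call two outputs adjacent if they are within distance $L$. Define $\eta_x$ as the maximum of $(f(y',X)-f(Y,X))/|A|$ over connected sets $A\ni x$ and configurations $y'$ that agree with $Y$ outside $A$. A change in $f$ is additive over the connected components of the changed set, so Eq. (4) holds.

Fix $A$, and condition on $X$ and $Y_{\setminus A}$. The probability that $f$ is more than $s|A|$ below its conditional maximum is at most $q^{|A|}e^{-s|A|}$. At most $C^k$ connected sets of size $k$ contain $x$. Hence $P(\eta_x>s)\le\sum_{k\ge1}(Cqe^{-s})^k$, which bounds the second moment. ■

**Proof of Theorem 4.1:** The two lemmas give $\|\theta^*\|_\infty\le CR^{1+d/2}$.

Every single-variable conditional probability is at least $p_0=q^{-1}e^{-2m\|\theta^*\|_\infty}$. For arbitrary $u$, let $\eta_x(X)$ be the largest change in $u^T\phi$ obtainable by changing only output $x$. Then Eq. (4) holds.

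That largest change is attained at some assignment of the boundedly many neighbors of $x$. The assignment has probability at least $p_0^C$ given $X$, and under it the conditional variance at $x$ is at least $p_0^2\eta_x^2$. By Eq. (1) and Lemma 7.1,
$$u^T\nabla^2\ell_{PL}(\theta^*)u\ge p_0^C\sum_x\mathbf E\eta_x^2\ge\frac{p_0^C}{CR^2}\|u\|_2^2.$$
Thus $\log(1/C_{PL})\le CR^{1+d/2}$. Substituting the value of $R$ finishes the proof. ■

### 7.3 The Rule System

**Proof of Lemma 5.1:** *(a)* The scale charge is a discrete divergence. The term $\alpha^{a,+}\prod_{a'\ne a}\beta^{a'}$ at one site cancels the corresponding $\alpha^{a,-}$ term at the next, and the outer terms vanish. Cancellation can fail only at bad sites.

In the phase layer, a line with no bad site has one mark. A line with $k'$ bad sites has at most $1+2k'$ marks, since each run of good sites contains at most one. Both claims follow.

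*(b)* Fix a set of $k\ge1$ bad sites, which can be done in at most $N^k$ ways. Delete the edges at these sites. The $dR$ coordinate hyperplanes split into at most $dR+Ck$ pieces, and at most $2dR+k$ spare bits are free. The scale layer therefore has at most $C^{R+k}$ configurations, each with total charge at most $Ck$. Similarly, there are at most $C^k$ choices for the phases.

Given the phases, a line with no bad site contributes $Rg_b^Re^{2Wb}$. Let $\Omega\ge1$ be the maximum of this expression over $b$. The at most $k$ other lines contribute at most $e^{CRk}$ together, because $W=O(R)$. Finally, $Z_0\ge\Omega^{R^{d-1}}$. Multiplying these bounds and summing over the number of bad sites proves (b).

*(c)* The two layers are independent under $\mu$. Let $u$ be a function on the sites with mean $\bar u$.

The weights $g_b^Re^{2Wb}$ are $(8^R,8^R,4^R)$ at $W_1$ and $(8^R,16^R,16^R)$ at $W_2$. In either case two phases have probability at least $1/3$ each, so $\mathbf{Var}(b)\ge1/9$. Given $b$, every site has mean phase charge $b/R$. This layer therefore contributes at least $(N\bar u/R)^2/9$ to $\mathbf{Var}\langle u,\xi\rangle$.

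For $d=1$, the position of the mark adds $\mathbf E[b^2]\|u-\bar u\|_2^2/R$, which proves the claim. For $d\ge2$, the phase contribution is at least $N\bar u^2/9$, and it remains to control $u-\bar u$.

Scale $j$ has probability $p_j\propto2^{(2-d)j}$, so $p_j\ge c\gamma_R2^{(2-d)j}$. Let $u_K$ be the mean of $u$ on a dyadic cube $K$ of side $2^j$, and let $E_ju$ replace $u$ by these means. Given $j$ and all the signs, the marks are uniform in their intervals. The conditional mean of the scale part of $\langle u,\xi\rangle$ is therefore
$$2^{(d-1)j}\sum_{K\sim K'}\varepsilon_{KK'}(u_K-u_{K'}).$$
The sum is over adjacent cubes, and $\varepsilon_{KK'}$ is the sign at their wall times the transverse signs $\beta$. These are distinct nonconstant monomials in independent signs, so they are centered and orthonormal.

The graph Laplacian on the $2^d$ children of a dyadic cube has spectral gap $2$. For $j<J$, the variance at scale $j$ is thus at least
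$$2^{2(d-1)j}\sum_{K\sim K'}(u_K-u_{K'})^2\ge2\cdot2^{(d-2)j}\|E_ju-E_{j+1}u\|_2^2.$$
Multiply by $p_j$ and sum. The differences $E_ju-E_{j+1}u$ are orthogonal, so the total is at least $c\gamma_R\|u-\bar u\|_2^2$. ■

### 7.4 The Ising Encoding

We first justify the soft spins, using a standard construction for restricted Boltzmann machines.

**Lemma 7.3.** *Every real function on $\{0,1\}^k$ is an affine function plus finitely many terms $\log(1+e^{l})$ with $l$ affine.*

**Proof:** For $|S|\ge2$, take $l=w(\sum_{i\in S}t_i-|S|+\frac12)$. The coefficient of $\prod_{i\in S}t_i$ in $\log(1+e^l)$ is continuous in $w$, vanishes at $w=0$, and tends to infinity with $w$. Complementing one variable reverses its sign. We can therefore match all multilinear coefficients in decreasing order of degree. ■

Each factor $1+e^l$ is obtained by summing over one soft spin. We apply the lemma to minus the logarithm of the slack count, extended by zero where $\Delta_\nu=0$. There are finitely many cell types, so the parameters are bounded.

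**The law given tightness.** Each valid $\sigma$ has the same number of terminal encodings. Conditional on tightness, $\sigma$ therefore has law $\mu$. Given $\sigma$, the permutations, first shares, shifts, tables, five-spin splittings and glue spins are chosen independently and uniformly. Given the terminals, the private spins of different cells are independent. We use two consequences.

- **(P1)** Given $\sigma$ and $\chi$, any four of the share spins, glue spins and spins $\chi'$ are independent and uniform.
- **(P2)** The law of a logic cell does not depend on $\sigma$. The law of a charge cell at $x$ is affine in $\xi_x$.

Property (P1) holds because any four spins in a five-spin splitting are uniform. For (P2), constraints (I) and (II) each see only one share of the input, and that share is uniform. In (III), the pair $(m',m'')$ is uniform subject to the constraint. In a charge cell, $\chi'$ is uniform and $P(\chi=1\mid\sigma)=(10+\xi_x)/20$.

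**Proof of Lemma 5.2:** Put $\Gamma_0=\frac12[(H-6)^2-1]$. If $k$ sites are faulty, the decoded $\sigma$ has at most $k$ bad sites, and $\sum\chi_{x,i}\le2\sum\xi_x+40k$. Eq. (3) and Lemma 5.1(a) give the energy bound with $\Gamma=\Gamma_0-C'$. Here and below, $C'$ is independent of $H$.

Now sum over the private spins. A cell with $\Delta_\nu\ge1$ contributes between $1$ and $1+Ce^{-4W}$. A cell with $\Delta_\nu=0$ contributes at most $Ce^{-W\Gamma_0}$.

Given $\sigma$ and a set of $k$ faulty sites, the number of terminal encodings is at most $C^k$ times the number for a valid $\sigma$. This is because only the faulty sites have extra choices. By Lemma 5.1(b),
$$P(\text{some site is faulty})\le2\sum_{k\ge1}\big(CN\,e^{C'R-W\Gamma_0}\big)^k\le e^{-10W}$$
for large $H$ and then large $R$. Given terminals with no faulty site, each of the $O(N)$ cells has $Q_\nu>0$ with probability at most $Ce^{-4W}$. ■

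Let $Q_\nu^\circ=\sum_{i<j}z_iz_j+T_\nu\sum_iz_i$ be the part of $Q_\nu$ involving slack spins. The norm of a polynomial will mean the Euclidean norm of its nonconstant multilinear coefficients.

**Lemma 7.4.** *Let $f_\nu$ be a combination of features that each involve a private spin of $\nu$. Conditional on tightness,*
$$\mathbf E\,\mathbf{Var}(f_\nu\mid\text{terminals})\ge c\min_a\|f_\nu-aQ_\nu^\circ\|^2.$$

**Proof:** The terminal patterns that occur have full affine span. For a logic cell this follows from (P1), or from its mirror image for $\chi''$. For a charge cell, all patterns occur. Each occurring pattern has probability at least $c$, and there are finitely many cell types. It therefore suffices to show that zero conditional variance forces $f_\nu$ to be a multiple of $Q_\nu^\circ$.

Given the terminals, each soft spin is nonconstant and independent of the other private spins. Its coefficient is affine in the terminals and must vanish on every pattern, so it vanishes identically.

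What remains is $\sum_{i<j}q_{ij}z_iz_j+\sum_il_iz_i$, with each $l_i$ affine in the terminals. Fix a pattern. This polynomial takes a single value on the union of the slices $\sum_iz_i=-T_\nu\pm1$. Exchanging opposite values of $z_i$ and $z_j$ shows that
$$l_i-l_j+\sum_{k\ne i,j}(q_{ik}-q_{jk})z_k=0\qquad\text{whenever }\sum_{k\ne i,j}z_k=-T_\nu\pm1.$$

Both of these slices are nonempty by Eq. (3), and any chosen coordinate can be flipped to pass from one to the other. All the displayed coefficients therefore vanish. So the $q_{ij}$ share one value $a$, and the $l_i$ share one value $l$. Comparing the two original slices gives $l=aT_\nu$. By affine spanning, this is an identity in the terminals. ■

**Proof of Lemma 5.3:** Let $f=u^T\phi$. Work conditional on tightness, and write $\mathcal V$ for the variance of $f$ under this conditioning. Tightness has probability at least $1/2$, so it suffices to prove $\|u\|_2^2\le C\mathcal V/\gamma_R$.

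*Step 1: private spins.* Let $f_\nu$ be the part of $f$ involving private spins of $\nu$. By conditional independence and Lemma 7.4, we can write
$$f_\nu=a_\nu Q_\nu^\circ+\rho_\nu,\qquad\sum_\nu\|\rho_\nu\|^2\le C\mathcal V.$$
Define $\tilde f=f-\sum_\nu a_\nu Q_\nu-\sum_\nu\rho_\nu$. This is a quadratic polynomial in the terminals, and each of its monomials lies within a cell. On tight configurations, $f=\tilde f+\sum_\nu\rho_\nu$.

Glue pairs and charge pairs are not edges, so they do not occur in $f$. In $\tilde f$, a glue pair therefore has coefficient $\pm(a_\nu-a_{\nu'})$, and a charge pair has coefficient $-a_\nu$. Each site's cycle has bounded length and contains a charge cell. Hence $\sum_\nu a_\nu^2\le C\|\tilde f\|^2$, and
$$\|u\|_2^2\le C\big(\|\tilde f\|^2+\mathcal V\big).\tag{8}$$

*Step 2: terminals given $\sigma$.* Given $\sigma$, cells at sites more than distance $2$ apart are independent. Thus $\mathbf{Var}(\sum_\nu\rho_\nu\mid\sigma)\le C\mathcal V$, and so $\mathbf E\,\mathbf{Var}(\tilde f\mid\sigma)\le C\mathcal V$.

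Let $g_{x,i}$ be the coefficient of $\chi'_{x,i}\chi''_{x,i}$ in $\tilde f$, and let $\bar g_x$ be its average over $i$. Put
$$\tilde\rho=\tilde f-\sum_x\bar g_x\sum_i\chi'_{x,i}\chi''_{x,i}.$$
We claim that $\mathbf{Var}(\tilde f\mid\sigma)\ge c\|\tilde\rho\|^2$.

Substitute $\chi''=\chi\chi'$. Then $\tilde f$ is quadratic in the spins listed in (P1), whose monomials are orthonormal given $\chi$. The coefficient of each nonconstant monomial is a multilinear polynomial in at most two bits of $\chi$. The coefficients of these polynomials are those of $\tilde f$ other than the $g_{x,i}$, each appearing once.

Given $\sigma$, the vectors $\chi_{x,\cdot}$ are independent, and each is uniform with a fixed number of plus signs between $2$ and $18$. Any two bits thus take each of their four values with probability at least $c$. This controls every coefficient except the $g_{x,i}$. The remaining term $\sum g_{x,i}\chi_{x,i}$ has variance at least $c\sum(g_{x,i}-\bar g_x)^2$, by the formula for sampling without replacement. The claim follows, and so $\|\tilde\rho\|^2\le C\mathcal V$.

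*Step 3: charges.* By (P2) and $\sum_i\chi_{x,i}=2\xi_x$,
$$\mathbf E[f\mid\sigma]=\text{const}+\sum_x(2\bar g_x+e_x)\xi_x,$$
where the deterministic vector $e$ satisfies $\|e\|_2^2\le C(\|\tilde\rho\|^2+\sum_\nu\|\rho_\nu\|^2)\le C\mathcal V$.

Lemma 5.1(c) gives $\mathcal V\ge c\gamma_R\|2\bar g+e\|_2^2$. Therefore $\|\tilde f\|^2\le C(\|\bar g\|_2^2+\|\tilde\rho\|^2)\le C\mathcal V/\gamma_R$. Eq. (8) completes the proof. ■

**Proof of Lemma 5.4:** A component with fewer than $N$ nodes misses all the spins encoding $b$ at some site, and the claim follows. Otherwise $d\ge2$, and the component has treewidth $\tau\le c_0R^{d-1}$.

Suppose the phases differ. Let $U_0$ be the set of spins on which $y$ and $y'$ differ. Choose a bit of $b$ that changes. At every site, this bit is the product of ten spins. For $U\subseteq U_0$, let $y^U$ be $y$ with $U$ flipped, and let $F(U)$ be the set of sites where this flip changes the chosen bit. Then $F(U_0)$ contains every site, and $F$ takes disjoint unions to symmetric differences.

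Call $U$ *detached* if it is a union of connected components of $U_0\setminus S$ for some $S$ with $|S|\le\tau+1$. Every edge between such a $U$ and $U_0\setminus U$ meets $S$. For small $c_0$,
$$\mathcal E(y^U)+\mathcal E(y^{U_0\setminus U})\le\mathcal E(y)+\mathcal E(y')+C(\tau+1)\le R^{d-1}.$$
By Lemma 5.2, $y^U$ has at most $9R^{d-1}/\Gamma$ faulty sites.

Every lattice edge leaving $F(U)$ has a faulty endpoint in $y^U$. A set of between $N/4$ and $3N/4$ sites has at least $c_dR^{d-1}$ boundary edges in the box, with $c_d$ depending only on $d$ [4]. For large $H$, every detached set is therefore either *small*, with $|F(U)|<N/4$, or *large*, with $|F(U)|>3N/4$.

Take a tree decomposition of $U_0$ of width at most $\tau$. Deleting the separator at a tree edge leaves two detached sides. Together they change the bit at all but at most $\tau+1$ sites, so exactly one side is large. Direct the edge toward that side.

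Some bag $S$ has no outgoing edge. The sides hanging from it are all small, and they partition $U_0\setminus S$. Add them one at a time. Each partial union is detached and changes the bit at fewer than $N/2$ sites, so it is again small. Hence $U_0\setminus S$ is small. This contradicts $|F(U_0\setminus S)|\ge N-\tau-1$. ■

### 7.5 The Lower Bound

**Proof of Theorem 4.3:** Part (a) is Lemma 5.3.

*(b)* An edge between two slack spins has parameter $-W$, which gives the bound on $\|\theta^*\|_\infty$. By Lemma 5.4, $\mathcal E$ agrees on tight configurations with a function of $Y_{\setminus A}$, for every restricted $A$. Since $|\mathcal E|\le CN$, Lemma 5.2 gives
$$\mathbf E\,\mathbf{Var}(\mathcal E\mid Y_{\setminus A})\le CN^3e^{-4W}\le3^{-R}.$$
Apply Eq. (1) with $u=h$, noting that $\|h\|_2\ge1$.

*(c)* Fix one target. The rate at which the empirical loss decreases along $h$ is
$$D(\theta)=\frac1n\sum_{\text{samples }y}\ \sum_{A\in\mathcal A}\mathbf E_\theta\big[\mathcal E(Y')-\mathcal E(y)\mid Y'_{\setminus A}=y_{\setminus A}\big].$$
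We show that, with probability at least $0.9$,
$$ce^{-4W}\le D(\theta)\le CN^22^Re^{-4W}\qquad\text{whenever }\|\theta-\theta^*\|_1\le1.\tag{9}$$
On this ball, all conditional probabilities are within a factor $e^2$ of their values at $\theta^*$.

With probability at least $0.99$, all samples are tight. By Lemma 5.4, a tight $Y'$ then contributes zero, and any $Y'$ with no faulty site contributes a nonnegative amount.

Consider the conditional probabilities at $\theta^*$ that $Y'$ is not tight and that $Y'$ has a faulty site. Sum each over $\mathcal A$ and average over the samples. By Lemma 5.2 and Markov's inequality, with probability at least $0.98$ the results are at most $CN2^Re^{-4W}$ and $C2^Re^{-10W}$, respectively. The first bound gives the upper bound in Eq. (9). Since $2^R\le e^{2W}$, the second shows that the negative contributions total at most $CNe^{-8W}$ in magnitude.

For the positive contributions, fix a cell. For each of its slack spins $j$, fix a component $A_j\ni j$. Let $\Xi(y)$ record the cell's spins if $y$ is tight, and take a separate value otherwise. Call $y$ *typical* if, for every $j$,
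$$P_{\theta^*}\big(\Xi(Y)=\Xi(y)\mid Y_{\setminus A_j}=y_{\setminus A_j}\big)\ge\epsilon_0.$$
The variable $\Xi$ has boundedly many values, so a sample is atypical with probability at most $C\epsilon_0$. For a small constant $\epsilon_0$, at least half the samples are typical with probability at least $0.98$.

In a tight sample, the cell has slack spins of both signs, by Eq. (3). Flipping a suitable one, say $j$, raises the penalty to $4$. Applied to every $Y'$ with $\Xi(Y')=\Xi(y)$, this flip is injective, creates no fault, and multiplies the weight at $\theta^*$ by $e^{-4W}$. Each typical sample thus contributes at least $ce^{-4W}$ through $A_j$. This proves Eq. (9).

On the same ball, every coordinate with $h_t\ne0$ has the sign of $h_t$ and magnitude at least $W/2$. For $p\in\{1,2\}$, the derivative of $\|\theta\|_p$ along $h$ therefore exists and lies between $c/N$ and $CN$. At a minimizer of Eq. (2), $D(\theta)$ equals $\lambda$ times this derivative. When Eq. (9) holds, a minimizer in the ball thus requires
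$$\frac cN\,e^{-4W}\le\lambda\le CN^32^Re^{-4W}.$$

For $W_1$ this forces $\lambda\ge c\,4^{-R}/N$. For $W_2$ it forces $\lambda\le CN^38^{-R}$. For large $R$, no $\lambda$ satisfies both, so the estimator fails at one of the two targets with probability at least $0.9$. ■
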